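# Optimal Composition of Dominating Pairs under Rényi Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition theorem of Zhu, Dong and Wang says that if each of $k$ adaptively chosen mechanisms is dominated by a pair of distributions, then the product pair dominates their composition. We show that it is enough to compare *Rényi divergences* in each round. The price is one explicit extra factor of logarithmic size. The reference pairs may be heterogeneous, asymmetric and unbounded, and only a finite range of orders is used. For every bounded reference pair we also determine the exact price: $(\kappa+o(1))\log k$ extra rounds, where $\kappa$ comes from a two-point Gaussian quadrature of the privacy loss. The constant $\kappa$ is positive unless the privacy loss takes only two values. When it is positive, converting each Rényi guarantee before composing costs $\Omega(k)$ extra rounds, and converting after composing costs more than any multiple of $\sqrt k$, even with the optimal conversion rule.

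## 1 Introduction

Privacy accounting has two main tools. Rényi differential privacy (RDP) [Mironov, 2017] is often the easier guarantee to prove, but it loses information when converted to $(\epsilon,\delta)$-DP. Dominating pairs [Zhu, Dong and Wang, 2022] give the exact privacy profile of a product pair, but they require a bound on every hockey-stick divergence in every round.

This paper shows that the weaker hypothesis gives almost the stronger conclusion. Suppose that the Rényi divergences of each round are at most those of a pair $(P,Q)$. Table 1 lists how many copies of $(P,Q)$, beyond $k$, each method needs in order to dominate $k$ rounds.

| Method | Hypothesis on each round | Extra copies |
|---|---|---|
| Composition theorem of Zhu et al. | domination | $0$ |
| Optimal conversion, then composition | Rényi domination | $\Omega(k)$ |
| RDP composition, then optimal conversion | Rényi domination | $\gg\sqrt k$ |
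| **This paper** | Rényi domination | $(\kappa+o(1))\log k$, optimal |

*Table 1: Accounting against a bounded pair whose privacy loss takes at least three values.*

Our contributions are as follows.

1. We extend the composition theorem of dominating pairs to rounds that are only Rényi dominated (Theorem 7). The correction has a closed-form characteristic function. When there are no such rounds, the statement is the original theorem.
2. We find the optimal correction, including its leading constant, for every bounded pair (Theorem 9). The extremal adversary uses adaptively chosen mechanisms with two outputs.
3. We conclude that, for bounded pairs, Rényi domination is exactly the hypothesis under which composition holds with $o(k)$ extra rounds (Corollary 10).

**Related work:** The composition theorem of Zhu et al. has an equivalent form for trade-off functions, due to Dong, Roth and Su [2022]. Riess et al. [2026] proved the conjecture of Zhu et al. on the optimal conversion from RDP to $f$-DP. Chen, Pandey and Awan [2026] study the optimal conversion from zero-concentrated to Gaussian DP. We get past the limits of black-box conversion by using the Rényi bound of every round against the rounds that follow it.

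The closest earlier work is that of Mu, Pomatto, Strack and Tamuz [2021]. For generic bounded pairs, they show that strict Rényi domination is equivalent to domination of all large i.i.d. powers. Without strictness and genericity, their Proposition 3 gives $o(k)$ extra copies. Their Proposition 4 shows that an auxiliary pair, or *catalyst*, can turn Rényi domination into domination, and we borrow this idea. The role of three support points already appears in their Proposition 1. Farooq et al. [2023] treat more than two hypotheses. These results concern repetitions of one fixed experiment.

Dong, Durfee and Rogers [2020] showed that adaptivity has a cost for exponential mechanisms. Our logarithm arises as a harmonic sum, as it does in the martingale central limit theorem of Bolthausen [1982]. We also use the saddle-point method [Daniels, 1954], which Alghamdi et al. [2023] applied to privacy accounting.

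## 2 Notations and preliminary

**Symbols and notations.** A *pair* $X=(P,Q)$ consists of two distributions on one space, with densities $p,q$ and privacy loss $L=\log(p/q)$. It is *bounded* if $L$ is bounded, and *nontrivial* if $P\ne Q$. We write $X\otimes Y$ for the product pair and $X^k$ for the $k$-fold product. The pairs of a mechanism $\mathcal M$ are $(\mathcal M(D),\mathcal M(D'))$ for $D\simeq D'$, where $\simeq$ is any neighboring relation, possibly asymmetric. In an adaptive composition, a hypothesis on $\mathcal M_t$ must hold for every value of the earlier outputs.

**Definition 1 (Domination).** Let $H_\alpha(X)=\int(p-\alpha q)_+$. We write $Y\preceq X$ if $H_\alpha(Y)\le H_\alpha(X)$ for all $\alpha\ge0$. The pair $X$ *dominates* $\mathcal M$ if $Y\preceq X$ for every pair $Y$ of $\mathcal M$.

**Theorem 2 (Zhu et al. [2022, Theorem 10]).** *If $X_t$ dominates $\mathcal M_t$ for each $t$, then $X_1\otimes\dots\otimes X_k$ dominates the adaptive composition of $\mathcal M_1,\dots,\mathcal M_k$.*

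**Definition 3 (Rényi domination).** Let $D_\lambda$ be the Rényi divergence of order $\lambda$. The pair $X=(P,Q)$ *Rényi dominates* $(P',Q')$ *up to order* $\omega$ if
$$D_\lambda(P'\|Q')\le D_\lambda(P\|Q)\quad\text{and}\quad D_\lambda(Q'\|P')\le D_\lambda(Q\|P)\qquad\text{for all }\lambda\in[\tfrac12,\omega].$$
If no order is named, all $\lambda\ge\frac12$ are meant, and $\mathcal R(X)$ denotes the set of such pairs. The notion extends to mechanisms as in Definition 1.

Domination implies Rényi domination. The orders in $[\frac12,1)$ are included, as they are in the optimal conversion rule.

**A symmetric form of the characteristic function.** Suppose $P$ and $Q$ are mutually absolutely continuous. Let $\nu_X$ be the image of the measure $\sqrt{pq}$ under $L$, and put
$$m_X(\theta)=\int e^{\theta l}\,\nu_X(dl)=\int p^{1/2+\theta}q^{1/2-\theta},\qquad K_X=\log m_X .$$
The $\phi$-function of Zhu et al. is $m_X(\frac12+it)$. We have $m_X(\pm\frac12)=1$, and any measure $\nu$ with this property comes from the pair $(e^{l/2}\nu,e^{-l/2}\nu)$. We identify pairs with the same $\nu$. Products of pairs correspond to convolutions, and swapping $P$ and $Q$ reflects $\nu$. The *$\theta$-tilt* of $X$ is the law $e^{\theta l}\nu_X(dl)/m_X(\theta)$. It has mean $K_X'(\theta)$ and variance $K_X''(\theta)$.

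Since $1-H_\alpha=\int\min(p,\alpha q)$, we can encode the privacy profile as
$$b_X(y):=e^{-y/2}\big(1-H_{e^y}(X)\big)=\int e^{-|y-l|/2}\nu_X(dl),\qquad u_X(y):=e^{-|y|/2}-b_X(y)\ge0. \tag{1}$$
Thus $Y\preceq X$ means $b_Y\ge b_X$, or equivalently $u_Y\le u_X$. From (1),
$$u_{X\otimes Y}=u_X+\nu_X*u_Y. \tag{2}$$
Taylor's formula gives $\mathbb E_Q\,g(p/q)-g(1)=\int_0^\infty g''(\alpha)\,[H_\alpha(X)-(1-\alpha)_+]\,d\alpha$. With $g(\alpha)=\alpha^{1/2+\theta}$ we obtain a version of an identity of Balle, Barthe and Gaboardi [2018]:
$$\hat u_X(\theta):=\int e^{\theta y}u_X(y)\,dy=\frac{m_X(\theta)-1}{\theta^2-1/4}. \tag{3}$$
At $\theta=\pm\frac12$ the values are the two KL divergences. So Rényi domination up to order $\omega$ means $\hat u_Y(\theta)\le\hat u_X(\theta)$ for $|\theta|\le\omega-\frac12$. Domination compares two functions, whereas Rényi domination compares only their Laplace transforms.

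## 3 Motivation

Suppose each of $k$ rounds is Rényi dominated by $X$. There are two standard ways to obtain a dominating pair.

**Convert, then compose.** One finds a pair that dominates all of $\mathcal R(X)$ and applies Theorem 2.

**Compose, then convert.** One adds the Rényi bounds and looks for a pair that dominates all of $\mathcal R(X^k)$.

Both lose polynomially many rounds, however the conversion is done.

**Proposition 4.** *Let $X$ be bounded, and suppose $\nu_X$ has at least three support points.*

1. *If $Z$ dominates every pair in $\mathcal R(X)$ and $Z^k\preceq X^{k+n_k}$, then $n_k=\Omega(k)$.*
2. *If $X^{k+n_k}$ dominates every pair in $\mathcal R(X^k)$, then $n_k/\sqrt k\to\infty$.*

The proof is in Appendix A. The rest of the paper shows that nearly all of this loss can be avoided.

## 4 Main results

### 4.1 Adaptive composition under Rényi domination

We ask that the Rényi curve of each reference pair be roughly linear up to some order.

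**Definition 5 (Regular pair).** Let $\rho(X)=2D_{1/2}(P\|Q)$. For $\omega\ge2$ and $B\ge1$, the pair $X$ is *$(\omega,B)$-regular* if
$$\omega^2\rho(X)\le B\qquad\text{and}\qquad\max\{D_\omega(P\|Q),D_\omega(Q\|P)\}\le B\,\omega\,\rho(X).$$

For a Gaussian pair, $\rho(X)$ is the zCDP parameter. Every pair with finite $D_2$ in both directions is $(2,B)$-regular for some $B$.

**Definition 6 (Correction pair).** Let $\beta=(\omega^2-1)/4$, and let $\xi$ be Gamma distributed with shape $r$ and rate $\beta$. The pair $\Gamma_{\omega,r}$ reveals $\xi$ together with a sample from $\mathcal N(\sqrt{2\xi},1)$ under $P$, or from $\mathcal N(0,1)$ under $Q$.

This is one Gaussian mechanism with a random zCDP parameter of mean $r/\beta$. Its $\phi$-function is $\big(1+(t^2-it)/\beta\big)^{-r}$.

**Theorem 7 (Adaptive composition under Rényi domination).** *For every $B$ there is a constant $C(B)$ with the following property. Let $\omega\ge2$ and $J\subseteq\{1,\dots,k\}$. Suppose that*

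- *for $t\notin J$, the pair $X_t$ dominates $\mathcal M_t$;*
- *for $t\in J$, the pair $X_t$ is $(\omega,B)$-regular and Rényi dominates $\mathcal M_t$ up to order $\omega$.*

*Then the adaptive composition of $\mathcal M_1,\dots,\mathcal M_k$ is dominated by*
$$X_1\otimes\dots\otimes X_k\otimes\Gamma_{\omega,r},\qquad r=C(B)\log\Big(2+\omega^2\sum_{t\in J}\rho(X_t)\Big).$$
*In particular $r\le C(B)\log(2+B|J|)$. If $J$ is empty, one may take $r=0$.*

The proof (Appendix B.1) runs backwards in time. By (2), the current round is seen through convolution with the measure $\nu$ of all later rounds. With $n$ later rounds, this measure is locally an exponential function, up to relative error $O(1/n)$. Convolution with an exponential sees only a Laplace transform, which is what Rényi domination controls. The errors sum to $O(\log k)$.

### 4.2 The exact number of extra rounds

Fix a bounded nontrivial pair $X$, and write $m=m_X$ and $K=K_X$. Let $N_X(k)$ be the least $n\ge0$ such that $X^{k+n}$ dominates every adaptive composition of $k$ mechanisms that are Rényi dominated by $X$. The worst mechanisms come from the following construction.

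**Lemma 8 (Two-point quadrature).** *For each $\theta\in\mathbb R$ there is a unique pair $Y_\theta$ with two outputs such that $\hat u_{Y_\theta}$ and $\hat u_X$ have the same value and the same derivative at $\theta$. Moreover:*

1. *$Y_\theta\in\mathcal R(X)$, and $Y_\theta$ depends continuously on $\theta$.*
2. *Every bounded pair $Y$ with the same tangency at $\theta$ satisfies $\hat u_Y''(\theta)\ge\hat u_{Y_\theta}''(\theta)$.*
3. *If $\nu_X$ has at least three support points, then $\hat u_X''(\theta)>\hat u_{Y_\theta}''(\theta)$.*

For $\theta\ne\pm\frac12$, define
$$\kappa(\theta)=\frac{1}{2K(\theta)}\left(1-\frac{K_{Y_\theta}''(\theta)}{K''(\theta)}\right),\qquad \kappa_X=\sup_{\theta\neq\pm1/2}\kappa(\theta).$$

**Theorem 9 (Optimal number of extra rounds).** *For every bounded nontrivial pair $X$, the constant $\kappa_X$ is finite and*
$$N_X(k)=(\kappa_X+o(1))\log k .$$
*If $\nu_X$ has two support points, then $N_X(k)=0$ for all $k$. Otherwise $\kappa_X>0$. In that case, for each fixed $\omega$, the pair $X^k\otimes\Gamma_{\omega,r}$ dominates all these compositions only if $r=\Omega(\log k)$.*

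The last statement shows that the logarithm in Theorem 7 cannot be removed. The proofs are in Appendices B.2–B.4.

**Corollary 10 (The hypothesis is necessary).** *For a bounded nontrivial pair $X$ and any family of mechanisms, the following are equivalent.*

1. *$X$ Rényi dominates every member of the family.*
2. *$X^{k+O(\log k)}$ dominates all adaptive compositions of $k$ members.*
3. *$X^{k+o(k)}$ dominates all adaptive compositions of $k$ members.*

*Proof.* Theorem 9 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, run one member $k$ times independently, use the additivity of $D_\lambda$, and divide by $k$. ∎

## 5 Examples

**Pure DP references.** Suppose $|L|\le\epsilon\le\frac12$. Then $u_X$ is supported in $[-\epsilon,\epsilon]$, so $\hat u_X(\theta)\le e\,\hat u_X(0)\le e\,\rho(X)$ for $|\theta|\le1/\epsilon$. Also $\rho(X)\le\epsilon^2/2$. By (3), $X$ is $(1/\epsilon,3)$-regular. For any sequence of such references, the correction in Theorem 7 therefore has mean zCDP parameter $O(\epsilon^2\log(k+1))$, with an absolute constant.

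**Subsampled Gaussian references.** Let $X=((1-\gamma)Q+\gamma P,Q)$, where $(P,Q)$ is a fixed Gaussian pair. As $\gamma\to0$, dominated convergence gives $D_\lambda\sim\frac\lambda2\gamma^2\chi^2(P\|Q)$ in both directions. So for any fixed $\omega$, the pair $X$ is $(\omega,2)$-regular once $\gamma$ is small. If $k\gamma^2$ stays bounded, the correction has mean parameter $O(\omega^{-2}\log\omega)$, which can be made arbitrarily small.

**Symmetric references.** If $X$ is bounded and $\nu_X$ is even, as for the Laplace mechanism, then $Y_0$ is randomized response with parameter $l_0=2\operatorname{arcosh}(1/m(0))$. Hence
$$\kappa_X\ge\kappa(0)=\frac{l_0^2/K''(0)-1}{2|K(0)|}.$$

## 6 Conclusion

The composition theorem of dominating pairs remains true under Rényi domination, at a logarithmic cost that we determined exactly to first order for bounded pairs. Two questions remain open.

- We have not computed $C(B)$. A numerical accountant based on Theorem 7 would need a good explicit value.
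- Theorem 9 assumes a bounded privacy loss. We do not know the weakest tail condition under which its formula holds.

## Appendix A. Limits of the two standard accountants

*Proof of Proposition 4.* (1) By Lemma 8, $Y_0\in\mathcal R(X)$, so $b_Z\le\min(b_X,b_{Y_0})$. For every pair, $\int b=4\int\sqrt{pq}$. The functions $b_X$ and $b_{Y_0}$ are continuous and distinct, and they have the same integral. Hence $m_Z(0)<m(0)$. Domination of the powers forces $m_Z(0)^k\ge m(0)^{k+n_k}$, so $n_k=\Omega(k)$.

(2) Apply Lemma 8 to $X^k$ at $\theta=\frac12$, and call the result $Y$. By (3), $m_Y$ and $m^k$ have the same first two derivatives at $\frac12$. So under its first distribution, the loss of $Y$ has mean $k\mu$, where $\mu=D_1(P\|Q)>0$, and variance $O(k)$.

One of the two values of this loss is negative. By Chebyshev's inequality it has probability $O(1/k)$. The other value is at least $k\mu$. Thus $H_{e^y}(Y)\to1$ at $y=k\mu-\log k$.

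On the other hand, $H_{e^y}(X^{k+n})\le P^{k+n}(L>y)$. By the central limit theorem, this stays away from $1$ along any subsequence with $n=O(\sqrt k)$. ∎

## Appendix B. Proofs of the main results

### B.1 The composition theorem

In this subsection $c,C,C_0,C_1$ and the constants in $\asymp$ are positive and depend only on $B$. Put $\Lambda=\omega/2\ge1$ and $\Gamma_r=\Gamma_{\omega,r}$. Then $\beta=\Lambda^2-\frac14$ and $\omega-\frac12\ge\frac32\Lambda$.

A Gaussian pair with zCDP parameter $\xi$ has $m(\theta)=e^{\xi(\theta^2-1/4)}$. Hence
$$m_{\Gamma_r}(\theta)=\Big(\frac{\beta}{\Lambda^2-\theta^2}\Big)^r\qquad(|\theta|<\Lambda).$$
It follows that $\Gamma_r\otimes\Gamma_{r'}=\Gamma_{r+r'}$ and that $\nu_{\Gamma_1}$ has density proportional to $e^{-\Lambda|l|}$. The $\theta$-tilt of $\Gamma_r$ is the law of $U/(\Lambda-\theta)-U'/(\Lambda+\theta)$, where $U,U'$ are independent Gamma$(r,1)$ variables.

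**Lemma 11 (Moments).** *Let $X$ be $(\omega,B)$-regular with $\rho=\rho(X)$, and let $X$ Rényi dominate $Y$ up to order $\omega$. Then:*

- *(a) $\int z^2e^{\Lambda|z|}u_Y(z)\,dz\le C\rho/\Lambda^2$;*
- *(b) $\int e^{-\Lambda|l|}\nu_X(dl)\ge c$;*
- *(c) for $|\theta|\le\Lambda$, the $\theta$-tilt of $X$ has variance $\asymp\rho$ and third absolute central moment at most $C\rho/\Lambda$.*

*Proof.* Regularity gives $(\omega-1)D_\omega\le B^2$ in both directions. By (3), $\hat u_X(\pm(\omega-\frac12))\le Be^{B^2}\rho$. Therefore $\int e^{3\Lambda|z|/2}u_Y\le C\rho$, which gives (a).

Taking $Y=X$ and using (3) again,
$$m_X(\theta)\le1+C\Lambda^2\rho\le C\qquad\text{for }|\theta|\le\tfrac32\Lambda.$$
The function $K_X$ is convex and vanishes at $\pm\frac12$. So $K_X\ge2K_X(0)=-\rho/2$, and $m_X\ge c$. Cauchy–Schwarz gives $m_X(0)^2\le\int e^{-\Lambda|l|}d\nu_X\int e^{\Lambda|l|}d\nu_X$, and (b) follows.

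The same upper bound on $m_X$ shows that $\int(\cosh\frac{3\Lambda l}2-\cosh\frac l2)\,d\nu_X\le C\Lambda^2\rho$. The integrand is at least $c|\Lambda l|^je^{\Lambda|l|}$ for $j=2,3$. Hence $\int|l|^je^{\Lambda|l|}d\nu_X\le C\rho\Lambda^{2-j}$, which gives the upper bounds in (c).

For the lower bound, let
$$G(a)=\iint(l-l')^2e^{a\Lambda(|l|+|l'|)}\,\nu_X(dl)\,\nu_X(dl').$$
We have $G(1)\le C\rho$. Also,
$$G(\tfrac12)\ge\iint\Big(\cosh\frac{l-l'}2-1\Big)\,d\nu_X\,d\nu_X=1-e^{-\rho/2}\ge c\rho .$$
Hölder's inequality gives $G(\frac12)\le G(-1)^{1/4}G(1)^{3/4}$, so $G(-1)\ge c\rho$. The variance of the $\theta$-tilt is at least $G(-1)/(2m_X(\theta)^2)$. ∎

**Lemma 12 (Curvature).** *Let $Z=X_1\otimes\dots\otimes X_n\otimes\Gamma_r$, where $n\ge0$ and the $X_i$ are $(\omega,B)$-regular. Put $N=\Lambda^2\sum_i\rho(X_i)$. If $r\ge C_0\log(2+N)$, then $\nu_Z$ has a density $e^{\ell}$ with $\ell$ twice continuously differentiable and*
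$$|\ell'|\le\Lambda,\qquad|\ell''|\le\frac{C\Lambda^2}{r+N}.$$

*Proof.* Take $C_0$ large enough that $r\ge4$. Then the density is twice continuously differentiable, by Fourier inversion. It is a convolution with $e^{-\Lambda|l|}$, so it is positive and $|\ell'|\le\Lambda$.

Fix $y$. The mean of the $\theta$-tilt of $Z$ is continuous and tends to $\pm\infty$ as $\theta\to\pm\Lambda$. Choose $\theta$ so that this mean is $y$. Let $S$ be the tilted variable, centered and multiplied by $\Lambda$. Put $a=\Lambda/(\Lambda-|\theta|)\ge1$. By Lemma 11(c),
$$V:=\operatorname{Var}S\asymp N+ra^2.$$
Let $\chi$ be the characteristic function of $S/\sqrt V$. We claim that along any sequence of instances with $r/\log(2+N)\to\infty$,
$$\int(1+t^2)\,\big|\chi(t)-e^{-t^2/2}\big|\,dt\to0. \tag{4}$$

Split the Gamma part of $S$ into $\lfloor r\rfloor$ i.i.d. summands. By Lemma 11(c), the Lyapunov ratio of $S$ is $O(r^{-1/2})$. So $\chi(t)\to e^{-t^2/2}$ pointwise.

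Write $\tau=t/\sqrt V$. A summand $A$ coming from some $X_i$, with variance $v$, satisfies
$$|\mathbb Ee^{i\tau A}|^2\le1-v\tau^2+Cv|\tau|^3\le e^{-v\tau^2/2}$$
for $|\tau|\le c_0$, where $c_0$ depends only on $B$. The Gamma part contributes a factor of modulus at most $(1+a^2\tau^2)^{-r/2}$. So for $|\tau|\le c_0$,
$$|\chi(t)|\le e^{-cN\tau^2}(1+a^2\tau^2)^{-r/2}\le(1+ct^2/r)^{-r/2}\le(1+ct^2/4)^{-2},$$
and dominated convergence applies on this range. On the remaining range, substitute $x=a\tau$:
$$\int_{|\tau|>c_0}(1+t^2)|\chi(t)|\,dt\le\Big(\frac V{a^2}\Big)^{3/2}\int_{|x|>c_0}(1+x^2)^{1-r/2}dx\le C(N+r)^{3/2}(1+c_0^2)^{2-r/2}\to0 .$$
This proves (4).

By (4), the density of $S/\sqrt V$ and its first two derivatives converge at $0$ to those of the standard normal. The second derivative of its logarithm at $0$ is $V\ell''(y)/\Lambda^2$, which therefore tends to $-1$. The sequence was arbitrary. So for large enough $C_0$ we always have $|\ell''(y)|\le2\Lambda^2/V\le C\Lambda^2/(r+N)$. ∎

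**Lemma 13 (One round).** *Let $Z$ be as in Lemma 12, and let $X,Y$ be as in Lemma 11. If $C_1\Lambda^2\rho/(r+N)\le\Delta\le1$, then $Y\otimes Z\preceq X\otimes Z\otimes\Gamma_\Delta$.*

*Proof.* Write $\nu=e^\ell$ for the density of $\nu_Z$. By (2), we must show that
$$\nu*(u_Y-u_X)\le\nu*\nu_X*u_{\Gamma_\Delta}. \tag{5}$$

Fix $y$ and put $\theta=-\ell'(y)\in[-\Lambda,\Lambda]$. The numbers $\ell(y-z)-\ell(y)$ and $\theta z$ are both at most $\Lambda|z|$, and they differ by at most $\|\ell''\|_\infty z^2/2$. Hence
$$\Big|\frac{\nu(y-z)}{\nu(y)}-e^{\theta z}\Big|\le\frac{C\Lambda^2}{r+N}\,z^2e^{\Lambda|z|}.$$
Apply Lemma 11(a) to both $Y$ and $X$. The left side of (5) at $y$ is at most
$$\nu(y)\Big[\hat u_Y(\theta)-\hat u_X(\theta)+\frac{C\rho}{r+N}\Big]\le\nu(y)\,\frac{C\rho}{r+N}.$$

By $|\ell'|\le\Lambda$ and Lemma 11(b), the right side of (5) is at least $c\,\nu(y)\int e^{-\Lambda|z|}u_{\Gamma_\Delta}$. For $|\vartheta|\le\Lambda/2$, put $x=(\vartheta^2-\frac14)/\beta\in[-\frac13,\frac14]$. Then (3) gives
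$$\hat u_{\Gamma_\Delta}(\vartheta)=\frac{(1-x)^{-\Delta}-1}{\beta x}\asymp\frac{\Delta}{\Lambda^2}.$$
Hölder's inequality gives $\int u\le(\int e^{-\Lambda|z|}u)^{1/3}(\int e^{\Lambda|z|/2}u)^{2/3}$. It follows that $\int e^{-\Lambda|z|}u_{\Gamma_\Delta}\ge c\Delta/\Lambda^2$. So (5) holds when $C_1$ is large enough. ∎

*Proof of Theorem 7.* If $J$ is empty, this is Theorem 2. Otherwise list the rounds of $J$ from last to first. Let $w_1,w_2,\dots$ be their values of $\Lambda^2\rho(X_t)$, so that $w_n\le B$. Put $N_n=w_1+\dots+w_n$ and $N=N_{|J|}$.

Let $r_0=C\log(2+N)$, with $C$ so large that $r_0\ge\max\{C_0\log(2+N),\,1+B,\,C_1B\}$. Define
$$\Delta_n=\frac{C_1w_n}{r_0+N_{n-1}}\le1,\qquad r_n=r_{n-1}+\Delta_n .$$

Fix $D\simeq D'$. We show by backward induction on $t$ that, for every history, the pair of rounds $t,\dots,k$ is dominated by
$$E_t=X_t\otimes\dots\otimes X_k\otimes\Gamma_{r_n},\qquad n=|J\cap[t,k]|.$$
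This is trivial for $t=k+1$. For the inductive step, let $Y$ be the pair of $\mathcal M_t$ given the history. By Theorem 2, rounds $t,\dots,k$ are dominated by $Y\otimes E_{t+1}$.

If $t\notin J$, then $Y\preceq X_t$, so $Y\otimes E_{t+1}\preceq E_t$. If $t\in J$, apply Lemma 13 with $\Delta=\Delta_n$, taking for $Z$ the product of $\Gamma_{r_{n-1}}$ and the later $X_s$ with $s\in J$. Multiplying both sides by the remaining factors preserves $\preceq$, by Theorem 2. This completes the induction.

Finally, $\sum_n\Delta_n\le C_1\sum_nw_n/(1+N_n)\le C_1\log(1+N)$. ∎

### B.2 The two-point quadrature

From now on $X$ is fixed, bounded and nontrivial, and constants may depend on it. Let $l_-<0<l_+$ be the extreme support points of $\nu_X$, and put $h=\max|l_\pm|$.

If $Y\in\mathcal R(X)$, then $m_Y(\theta)\le m(\theta)$ for $|\theta|\ge\frac12$. So $\nu_Y$ is supported in $[l_-,l_+]$, and it has mass at most $1$. Hence $\mathcal R(X)$ is weakly compact. Under weak convergence in $\mathcal R(X)$, the entire functions $m_Y$ and $\hat u_Y$ converge locally uniformly.

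*Proof of Lemma 8.* By (3), we seek a positive measure $\nu_Y$ with two atoms such that $F=m-m_Y$ vanishes at $-\frac12,\frac12,\theta,\theta$, counted with multiplicity. This prescribes the integrals of four functions of the form $l^je^{zl}$, which form a Chebyshev system on every interval.

We use the existence of the lower principal representation, or generalized Gaussian quadrature [Karlin and Studden, 1966, Chapter II]. It states the following. Given a Chebyshev system of four continuous functions on a compact interval, and a finite positive measure with at least two support points in the interior, some positive measure with two atoms has the same four integrals.

Let $l_1,l_2$ be these atoms. Then
$$(\partial_z-l_1)^2(\partial_z-l_2)^2F(z)=\int(l-l_1)^2(l-l_2)^2e^{zl}\,\nu_X(dl).$$
If $\nu_X$ is supported on $\{l_1,l_2\}$, then $F$ is a combination of two exponentials with two distinct zeros, so $F\equiv0$.

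Otherwise the right side is positive on $\mathbb R$. By Rolle's theorem, each of the four factors lowers the number of real zeros by at most one. So $F$ has exactly the four prescribed zeros, and each intermediate function has only the zeros supplied by Rolle's theorem. Integrating back one factor at a time, each function is positive to the right of its last zero. Therefore $\hat u_X-\hat u_Y=F/(z^2-\frac14)$ is nonnegative, with a zero of order exactly two at $\theta$. This proves $Y\in\mathcal R(X)$ and statement 3.

Now let $Y'$ be any bounded pair with the same tangency. The argument above, with $Y'$ in place of $X$, gives $\hat u_Y\le\hat u_{Y'}$. This proves statement 2. If $Y'$ also has two outputs, the reverse inequality holds too, which proves uniqueness. Continuity follows from uniqueness and compactness. ∎

Let
$$w(\theta)=\frac{m(\theta)K(\theta)}{\theta^2-1/4}.$$
This function extends continuously to $\mathbb R$ and is positive. By (3) and the tangency,
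$$\kappa(\theta)=\frac{\hat u_X''(\theta)-\hat u_{Y_\theta}''(\theta)}{2K''(\theta)\,w(\theta)}. \tag{6}$$
So $\kappa$ extends continuously to $\mathbb R$, and it is positive if $\nu_X$ has at least three support points. For $|\theta|>\frac12$ we have $\kappa(\theta)\le1/(2K(\theta))$, which tends to $0$ as $|\theta|\to\infty$. Hence $\kappa_X<\infty$.

Suppose $\nu_X$ has two support points. Then $Y_\theta=X$ and $\kappa_X=0$. Any $Y\in\mathcal R(X)$ has a likelihood ratio with mean $1$ and values in $[e^{l_-},e^{l_+}]$. Convexity of $x\mapsto(x-\alpha)_+$ gives $Y\preceq X$, so $N_X(k)=0$ by Theorem 2. We assume from now on that there are at least three support points.

### B.3 The upper bound in Theorem 9

Fix $\kappa'>\kappa_X$ and $\eta\in(0,1]$. We prove that $N_X(k)\le(\kappa'+\eta)\log k+O(1)$.

**The far tail.** For $y\ge0$, (1) gives
$$u_W(y)=\int\big(2\sinh\tfrac{l-y}2\big)_+\nu_W(dl).$$
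Let $W$ be the pair of an adaptive composition of $n$ rounds from $\mathcal R(X)$. Conditioning round by round gives $m_W(\theta)\le m(\theta)^n$ for $\theta\ge1$. Hence
$$u_W(y)\le\inf_{\theta\ge1}e^{nK(\theta)-\theta y}\qquad(y\ge0). \tag{7}$$

**Lemma 14.** *Let $\Theta$ be large enough. For all large $n$, all $y\ge nK'(\Theta-1)$ and all integers $N\ge n+\eta\log n$,*
$$u_{X^N}(y)\ge\inf_{\theta\ge1}e^{nK(\theta)-\theta y}.$$

*Proof.* We may assume $N=n+j$ with $j=\lceil\eta\log n\rceil$. If $y>nl_+$, the right side is $0$. Otherwise put $T=jl_+/4$. Let $S$ be a sum of $n$ independent $\theta$-tilts of $X$, and choose $\theta$ by continuity so that $\Pr(S\ge y-T)=\frac12$. A median is within one standard deviation of the mean, so $|y-T-nK'(\theta)|\le h\sqrt n$. Thus $\theta\ge\Theta-2$ for large $n$.

Let $S'$ be an independent copy of $S$. With probability at least $\frac14$ we have $S\le y-T\le S'$. Pass from $S$ to $S'$ by exchanging one summand at a time. The $n+1$ resulting sums all have the law of $S$, and consecutive ones differ by at most $2h$. Hence
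$$\Pr\big(|S-(y-T)|\le h\big)\ge\frac1{4n+4}.$$

Let $\mu=\nu_X([l_+/2,l_+])>0$, and restrict each of the $j$ extra losses to this interval. On the event above, the total loss is then at least $y+T-h\ge y+1$. Therefore
$$u_{X^N}(y)\ge e^{nK(\theta)-\theta y}\cdot\frac{e^{\theta(T-h)}\mu^j}{4n+4}.$$
The last factor is at least $1$ for large $n$, provided $\Theta\ge3$ and $(\Theta-2)l_+/8\ge\log(1/\mu)+2/\eta$. ∎

The mirror images of (7) and Lemma 14 hold for negative $y$. Fix $\Theta\ge3$ large enough for both versions of the lemma, and such that $\kappa'K(\pm\Theta)\ge2$.

**Fractional powers of $X$.** Choose $t_0>0$ so that $K$ is holomorphic near the rectangle $\{\theta+it:|\theta|\le\Theta+2,\ |t|\le t_0\}$ and satisfies $\operatorname{Re}K(\theta+it)\le K(\theta)-ct^2$ on it. This is possible because the tilts are bounded and their variances are bounded below on this range.

For real $s>0$, let $\theta=\theta(s,y)$ solve $sK'(\theta)=y$. On the *window* $|\theta(s,y)|\le\Theta+1$, define
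$$\tilde b_s(y)=\frac1{2\pi i}\int_{\theta-it_0}^{\theta+it_0}\frac{e^{sK(z)-zy}}{1/4-z^2}\,dz,\qquad g_s(y)=\frac{e^{sK(\theta)-\theta y}}{\sqrt{2\pi sK''(\theta)}} .$$
The path stays in the rectangle and crosses the real axis once, between $-\frac12$ and $\frac12$. The function $\tilde b_s(y)$ is real and continuous in $(s,y)$. For integer $s$ it is a truncation of the Fourier inversion formula for $b_{X^s}$. The truncation lets us treat lattice and non-lattice losses together.

**Lemma 15.** *For all large $s$:*

- *(a) $0<\tilde b_s(y)<e^{-|y|/2}$ on the window.*
- *(b) $e^{-|y|/2}-\tilde b_s(y)\asymp g_s(y)$ when $\Theta\le|\theta|\le\Theta+1$.*
- *(c) When $|\theta|\le\Theta+\frac12$, we have $\nu_Y*\tilde b_s(y)\ge\tilde b_{s+1+\kappa'/s}(y)$ for every $Y\in\mathcal R(X)$, and $\nu_X*\tilde b_s(y)\le\tilde b_{s+1-\eta/(2s)}(y)$.*

*Proof.* (a), (b). For $\theta\ne\pm\frac12$, let
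$$S=\frac1{2\pi i}\int\frac{e^{sK(z)-zy}}{z^2-1/4}\,dz,$$
taken along the vertical segment through $\theta$. By the residue theorem, $\tilde b_s=-S$ if $|\theta|<\frac12$, and $\tilde b_s=e^{-|y|/2}-S$ if $|\theta|>\frac12$. Consider a sequence of points in the window with $s\to\infty$.

Suppose first that $\sqrt s\,|\theta^2-\frac14|\to\infty$. On the segment $|z^2-\frac14|\ge|\theta^2-\frac14|$. Substituting $z=\theta+iv/\sqrt s$ and using dominated convergence gives $S\sim g_s/(\theta^2-\frac14)$. This proves (b). Moreover, $\theta$ minimizes $sK(z)-zy$ over real $z$, so $e^{sK(\theta)-\theta y}\le e^{-|y|/2}$. Hence $S=o(e^{-|y|/2})$, and (a) holds eventually.

Suppose next that $\sqrt s(\theta-\frac12)\to\zeta\in\mathbb R$. Then $y>0$ eventually. Integrate along $\operatorname{Re}z=\frac12-s^{-1/2}$. The horizontal connecting pieces are exponentially small relative to $e^{-y/2}$. With $z=\frac12+v/\sqrt s$ and $V=K''(\frac12)$,
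$$e^{y/2}\,\tilde b_s(y)\to\frac1{2\pi i}\int_{\operatorname{Re}v=-1}e^{Vv^2/2-V\zeta v}\,\frac{dv}{-v}=\Phi(\zeta\sqrt V)\in(0,1),$$
where $\Phi$ is the normal CDF. So (a) again holds eventually. The case $\theta\to-\frac12$ is symmetric. Every sequence has a subsequence of one of these types, which proves (a).

(c) Let $\gamma$ be $\kappa'$ or $-\eta/2$. Replacing $y$ by $y-l$ with $|l|\le h$, or $s$ by $s+1+\gamma/s$, moves the endpoints of the path by $O(1/s)$. Moving them back costs $O(e^{-cs}g_s(y))$. Up to this error,
$$\nu_Y*\tilde b_s(y)-\tilde b_{s+1+\gamma/s}(y)=\frac1{2\pi i}\int f(z)\,e^{sK(z)-zy}dz,\qquad f(z)=\frac{e^{(1+\gamma/s)K(z)}-m_Y(z)}{z^2-1/4}.$$
The function $f$ is holomorphic, because its numerator vanishes at $\pm\frac12$. So we may integrate along the vertical segment.

Put $d=\hat u_X-\hat u_Y$, which is nonnegative on $\mathbb R$. Then $f=d+\gamma w/s+O(s^{-2})$ near the rectangle, uniformly in $Y$. Substitute $z=\theta+iv/\sqrt s$ and expand in powers of $s^{-1/2}$. The terms odd in $v$ integrate to zero, and the integral equals
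$$g_s(y)\Big[f(\theta)-\frac{f''(\theta)}{2sK''(\theta)}+O\Big(\frac{|f(\theta)|+|f'(\theta)|}{s}\Big)+O(s^{-3/2})\Big].$$
Consequently, uniformly in $Y$ and $y$,
$$\frac{s}{g_s(y)}\big(\nu_Y*\tilde b_s-\tilde b_{s+1+\gamma/s}\big)(y)=s\,d(\theta)+\gamma w(\theta)-\frac{d''(\theta)}{2K''(\theta)}+O\big(d(\theta)+|d'(\theta)|\big)+o(1). \tag{8}$$

For $Y=X$ we have $d\equiv0$. With $\gamma=-\eta/2$, the right side of (8) is negative for large $s$. This is the second inequality.

For the first inequality, take $\gamma=\kappa'$ and suppose that (8) is negative along a sequence with $s\to\infty$. By compactness we may assume that $Y$ and $\theta$ converge. All terms other than $s\,d(\theta)$ are bounded, so in the limit $d(\theta)=0$. Since $d\ge0$, also $d'(\theta)=0$ in the limit. Lemma 8(2) and (6) then give
$$\frac{d''(\theta)}{2K''(\theta)}\le\kappa_Xw(\theta).$$
So the lower limit of (8) is at least $(\kappa'-\kappa_X)w(\theta)>0$, a contradiction. ∎

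**Two inductions.** Fix a large $s_0$ and let $s_{n+1}=s_n+1+\kappa'/s_n$. Then $s_k\le k+\kappa'\log k+O(1)$. Since $\log s_{n+1}-\log s_n\le2/s_n$, we also have $s_n-n\ge\frac{\kappa'}2\log s_n$ for all $n$.

*Claim 1. Every adaptive composition $W$ of $n$ rounds from $\mathcal R(X)$ satisfies $b_W\ge\tilde b_{s_n}$ on the window of $s_n$.*

For $n=0$ this is Lemma 15(a). Let $n\ge1$ and $\theta=\theta(s_n,y)$.

If $\Theta\le|\theta|\le\Theta+1$, then $e^{(s_n-n)K(\theta)}\ge s_n$. The claim follows from (7) and Lemma 15(b).

If $|\theta|\le\Theta$, let $Y$ be the pair of the first round, with densities $p',q'$ and loss $L'$. Let $W_o$ be the pair of the remaining rounds after the output $o$. By (1),
$$b_W(y)=\int\sqrt{p'(o)q'(o)}\;b_{W_o}\big(y-L'(o)\big)\,do .$$
All the points $y-L'(o)$ lie in the window of $s_{n-1}$. The induction hypothesis and Lemma 15(c) give $b_W(y)\ge\nu_Y*\tilde b_{s_{n-1}}(y)\ge\tilde b_{s_n}(y)$.

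*Claim 2. There is $n_1\ge2$ such that, for all $s\ge s_0$ and all integers $N\ge s+\eta\log s+n_1$, we have $b_{X^N}\le\tilde b_s$ on the window of $s$.*

For $s\in[s_0,s_0+1]$, the function $\tilde b_s$ is bounded below by a positive constant, while $b_{X^N}\le m(0)^N\to0$. This fixes $n_1$.

Any larger $s$ can be written as $s=s'+1-\eta/(2s')$ with $s_0\le s'\le s-\frac12$. By induction on $\lfloor2s\rfloor$, we may assume the claim for $s'$. Since $\log s-\log s'\ge1/(2s')$, we have $N-1\ge s'+\eta\log s'+n_1$.

If $|\theta(s,y)|\le\Theta$, then Lemma 15(c) gives
$$b_{X^N}(y)=\nu_X*b_{X^{N-1}}(y)\le\nu_X*\tilde b_{s'}(y)\le\tilde b_s(y).$$
Otherwise, Lemma 14 with $n=\lceil s\rceil$ gives $u_{X^N}(y)\ge e^{sK(\theta)-\theta y}$. By Lemma 15(b), this is at least $e^{-|y|/2}-\tilde b_s(y)$. Claim 2 follows.

Now let $W$ have $k$ rounds, with $k$ large, and put $N=\lceil s_k+\eta\log s_k+n_1\rceil$. On the window of $s_k$, the two claims give $b_W\ge b_{X^N}$. Outside the window, (7) and Lemma 14 give $u_W\le u_{X^N}$. So $W\preceq X^N$, and $N\le k+(\kappa'+\eta)\log k+O(1)$. ∎

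### B.4 The lower bound in Theorem 9

Fix $\theta_0\ne\pm\frac12$. We show that $N_X(k)\ge(\kappa(\theta_0)-o(1))\log k$. After swapping $P$ and $Q$ if necessary, we are in one of two cases.

- *Case I: $\theta_0>\frac12$.* Put $f_0(y)=(e^{-y/2}-e^{y/2})_+$.
- *Case II: $|\theta_0|<\frac12$.* Put $f_0(y)=e^{-|y|/2}$.

Let $f_W=\nu_W*f_0$. In Case I this is $e^{-y/2}H_{e^y}(W)$, and in Case II it is $b_W$. So $W\preceq Z$ implies $f_W\le f_Z$ in Case I and $f_W\ge f_Z$ in Case II.

Let $I(x)=\sup_\theta(\theta x-K(\theta))$, and put
$$x_0=K'(\theta_0),\qquad a=\kappa(\theta_0)K(\theta_0)=\frac12\Big(1-\frac{K''_{Y_{\theta_0}}(\theta_0)}{K''(\theta_0)}\Big).$$

**Lemma 16.** *For every $\eta>0$ and all large $k$, some adaptive composition $W$ of $k$ pairs from $\mathcal R(X)$ satisfies*
$$\sqrt k\,e^{kI(x_0)}f_W(kx_0)\ \begin{cases}\ge k^{a-\eta}&\text{in Case I},\\ \le k^{a+\eta}&\text{in Case II}.\end{cases}$$

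*Proof.* We use one ordered pair of neighboring datasets. To *play* a pair means to sample from its first distribution on $D$ and from its second on $D'$. Fix a small $\sigma>0$ and then a large $n_0$. The strategy keeps a state $(n,y)$, initially $(k,kx_0)$.

- If $n<n_0$, play $X$ in all remaining rounds.
- Otherwise let $\theta$ solve $K'(\theta)=y/n$, and play $Y_\theta$ for $j=\lceil\sigma n\rceil$ rounds. Write the total loss observed in these rounds as $l=jK'(\theta)+T$.
- If $|T|\le n^{3/5}$, move to the state $(n',y')=(n-j,\,y-l)$. If not, play $X$ in all remaining rounds.

We have $y'/n'=y/n-T/n'$, and the values of $n$ decrease geometrically. So every visited state satisfies $|y/n-x_0|\le C_\sigma n_0^{-2/5}$. In particular, $\theta$ stays arbitrarily close to $\theta_0$ when $n_0$ is large.

Let $W(n,y)$ be the pair generated from the state $(n,y)$, and put
$$A(n,y)=\sqrt n\,e^{nI(y/n)}f_{W(n,y)}(y).$$
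By the tangency in Lemma 8, $K_{Y_\theta}(\theta)=K(\theta)$ and $K_{Y_\theta}'(\theta)=K'(\theta)$. So under the $\theta$-tilt of $Y_\theta^{\,j}$, the variable $T$ is a centered sum of $j$ bounded i.i.d. terms, each of variance $K''_{Y_\theta}(\theta)$. Undoing the tilt contributes the factor $e^{jK(\theta)-\theta l}=e^{-jI(y/n)-\theta T}$. For $|T|\le n^{3/5}$, Taylor's formula gives
$$n'I(y'/n')=n'I(y/n)-\theta T+\frac{T^2}{2n'K''(\theta)}+O(n^{-1/5}).$$
Combining these facts,
$$A(n,y)=\sqrt{\frac n{n'}}\;\mathbb E\Big[e^{-T^2/(2n'K''(\theta))+O(n^{-1/5})}A(n',y');\ |T|\le n^{3/5}\Big]+R, \tag{9}$$
where $R\ge0$ is the contribution of the event $|T|>n^{3/5}$.

In Case II, $b_{X^{n'}}(y')\le e^{n'K(\theta)-\theta y'}$. Hoeffding's inequality then gives
$$R\le\sqrt n\,\Pr(|T|>n^{3/5})\le2\sqrt n\,e^{-cn^{1/5}}.$$

By the Berry–Esseen theorem and the continuity of $Y_\theta$, the total weight multiplying $A(n',y')$ in (9) converges as $n_0\to\infty$, uniformly over the visited states. Its limit is
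$$(1-\sigma)^{-1/2}\Big(1+\frac{\sigma(1-2a)}{1-\sigma}\Big)^{-1/2}=(1-2a\sigma)^{-1/2}.$$

At the terminal states we have $1\le n<n_0$ and $y/n$ in a compact subinterval of $(l_-,l_+)$. There $A$ lies between two positive constants that do not depend on $k$. The number of phases is $\log k/|\log(1-\sigma)|+O(1)$.

Now iterate (9). In Case I, drop $R$. In Case II, $R$ decays faster than any power of $n$, while the product of the weights of the phases from $n$ downwards is bounded above and below by powers of $n$. So the terms $R$ change the bound only by a constant factor. This gives a lower bound in Case I, and an upper bound in Case II, of the form $\text{const}\cdot k^{a'}$. By taking $n_0$ large, $a'$ can be made arbitrarily close to
$$\frac{\log(1-2a\sigma)}{2\log(1-\sigma)}.$$
This ratio tends to $a$ as $\sigma\to0$. ∎

It remains to compare $W$ with $X^k\otimes E$, where $E$ is $X^n$ or $\Gamma_{\omega,r}$ and $m_E(\theta_0)<\infty$. Let $S$ be the $\theta_0$-tilt of $X^k\otimes E$, minus $kx_0$. Then
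$$e^{kI(x_0)}f_{X^k\otimes E}(kx_0)=m_E(\theta_0)\;\mathbb E\big[e^{-\theta_0S}f_0(-S)\big].$$

In Case I, $e^{-\theta_0S}f_0(-S)\le e^{-c|S|}$. By the Berry–Esseen theorem, the tilt of $X^k$ gives every unit interval probability $O(k^{-1/2})$. Adding an independent variable preserves this bound, so the expectation is $O(k^{-1/2})$. By Lemma 16, $W\preceq X^k\otimes E$ forces
$$m_E(\theta_0)\ge c\,k^{a-\eta}. \tag{10}$$
For $E=X^n$ this reads $nK(\theta_0)\ge(a-\eta)\log k-O(1)$, with $K(\theta_0)>0$.

In Case II take $E=X^n$. We may assume $n\le\sqrt k$, so that $|\mathbb ES|=O(\sqrt k)$. For a large constant $M$, the Berry–Esseen theorem gives $\Pr(|S|\le M)\ge ck^{-1/2}$. So the expectation is at least $ck^{-1/2}$. By Lemma 16, domination forces $nK(\theta_0)\le(a+\eta)\log k+O(1)$, with $K(\theta_0)<0$.

Since $\eta$ is arbitrary, both cases give $\liminf_k N_X(k)/\log k\ge a/K(\theta_0)=\kappa(\theta_0)$. Taking the supremum over $\theta_0$ and combining with Appendix B.3 proves $N_X(k)=(\kappa_X+o(1))\log k$.

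Finally, take $\theta_0=\frac34$, so that $a>0$, and take $E=\Gamma_{\omega,r}$. Then (10) says $\big(\beta/(\beta-\frac5{16})\big)^r\ge ck^{a-\eta}$. Choosing $\eta<a$ gives $r=\Omega(\log k)$. This completes the proof of Theorem 9. ∎
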